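# How Many Agents Does It Take to Track Several Moving Targets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One agent can follow the minimizer of a time-varying convex cost with regret and travel proportional to the path length of the target. This paper asks how large a team must be to retain that guarantee for $m$ targets in $\mathbb R^d$, when each cost is minimized at one of the targets but does not identify which. It was known that $m$ agents are too few. We show that $m^{\Omega(\sqrt d)}$ agents are necessary when $m\ge d$, and that two targets already require $2^{\Omega(d^{1/4})}$ agents. The bounds hold for randomized algorithms against an oblivious adversary, for smooth costs with quadratic growth, and with each cost revealed before the agents move. A smaller deterministic team pays a positive power of the horizon against targets of total path length one. In particular, no augmentation polynomial in $m$ and $d$ makes multiserver convex body chasing competitive. The obstruction comes from travel. When travel is free, $d+2$ deterministic agents track two targets with regret nearly linear in the path length, while $d$ agents cannot.

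**Index Terms:** Multi-target tracking, dynamic regret, convex body chasing, resource augmentation, lower bounds.

## I. Introduction

Target tracking can be posed as online convex optimization, with the target acting as the minimizer of a changing cost. Bedi, Sarma, and Rajawat [1] take this view of multi-agent multi-target tracking. They bound the dynamic regret of inexact online gradient descent for costs that need not be strongly convex. With exact gradients their bound is $O(1+W_K)$, where $W_K$ is the length of any trajectory of minimizers.

That theory concerns one moving minimizer. The application in [1] has several targets, assigns agents to them through proximity weights, and penalizes the motion of the agents. Its larger experiment uses five agents per target. This raises a basic design question: how many agents does a path-length guarantee require when the measurements are not labeled by target?

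One agent per target is not enough [4]. One might expect a few spare agents per target and per dimension to restore the guarantee. This paper shows that they do not. The exponent of $m$ must grow with the dimension, and the team size for two targets must be exponential in a power of the dimension.

Sec. II formulates the problem. Sec. III reduces it to a game in which the agents commit to their coordinates one block at a time. Secs. IV and V prove the lower bounds for many targets and for two targets. Sec. VI treats free travel. The longer proofs are in the appendices.

### A. Related work

Path-length bounds on dynamic regret go back to [5], and bounds linear in the path length of the minimizers appear in [6], [7], [1]. When travel is charged, the single-target problem is convex function chasing. It admits competitive ratio $O(d)$ [2], [3], and a linear lower bound is given in [8].

The closest work is that of Bubeck, Rabani, and Sellke [4], who introduced chasing with several servers. They give competitive algorithms on the line and for costs of the kind that arise in clustering; see [9] for recent work on the latter. Their Theorem 2.2 states that for $m,d\ge2$, no randomized algorithm with $m$ servers is competitive against $m$ offline servers on convex requests. The proof uses the equality of the two team sizes to force one server onto each of two parallel segments. We know of no earlier result that excludes a finite ratio for a superlinear number of servers.

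Several ingredients below are borrowed. The one-point case of Lemma 6 is a form of a classical lower bound on the line [10], also used in [4]. Its proof here uses the random-walk and escape-price ideas of [11]. Treating a squared linear form as a linear function of second moments is standard for correlation polytopes [12]. Sec. VI combines Pach's selection theorem [13], multiscale entropy [14], and fixed share [15]. The new ingredients are the commitment game, its realization by requests, and the strategies that win it.

**Table I. Guarantees for $n$ agents and $m$ targets (cf. Sec. II).**

| Reference | Targets | Agents | Result |
|---|---|---|---|
| [1] | $1$ | $1$ | Regret $O(1+W_K)$ |
| [2], [3] | $1$ | $1$ | Regret plus travel $O(1+W_K)$ |
| [4] | $m\ge2$, $d\ge2$ | $m$ | No finite competitive ratio |
| Theorem 1 | $m\ge d$ | $m^{\Omega(\sqrt d)}$ | No finite competitive ratio |
| Corollary 1 | $m$, with $d\ge10$ | $\Omega(m^{6/5})$ | No finite competitive ratio |
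| Theorem 2 | $2$ | $2^{\Omega(d^{1/4})}$ | No finite competitive ratio |
| Theorem 3 | $2$ | $d+2$ | Regret $O_d((1+W_K)\log^3K)$ |

**Notations:** The norm is Euclidean, and $[q]=\{1,\dots,q\}$. We often use that an affine subspace of dimension $s$ contains at most $q^s$ points of $[q]^D$, since some $s$ coordinates determine its points.

## II. Problem Formulation

### A. System model

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. At time $k$ the agents are at $x_k^1,\dots,x_k^n\in\mathcal X$, and the hidden targets are at $y_k^1,\dots,y_k^m\in\mathcal X$. All start at the origin. The cost $f_k$ is convex and attains its minimum $f_k^\star$ at one or more of the targets. An instance consists of the costs and the target trajectories. An algorithm observes only the costs.

The dynamic regret of the team, its travel, and the path length of the targets are

$$
\mathrm{Reg}_K=\sum_{k=1}^K\Big(\min_i f_k(x_k^i)-f_k^\star\Big),\quad
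M_K=\sum_{k=1}^K\sum_{i=1}^n\|x_k^i-x_{k-1}^i\|,\quad
W_K=\sum_{k=1}^K\sum_{j=1}^m\|y_k^j-y_{k-1}^j\|.
$$

### B. Problem statement

The main lower bounds use only costs of the form

$$
f_k(x)=\tfrac12\operatorname{dist}(x,\mathcal C_k)^2, \tag{1}
$$

where $\mathcal C_k\subset\frac12\mathcal X$ is closed and convex. Their gradients are $1$-Lipschitz and vanish at the minimizers, and they have quadratic growth with parameter $1$. The algorithm may see all of $f_k$ before choosing its positions at time $k$.

**Definition 1.** A team of $n$ agents is *insufficient* for $m$ targets in $\mathbb R^d$ if both statements below hold for instances of the form (1) with $W_K\le1$.

- **I1.** There is $\theta>0$ such that, for all large $K$, every deterministic algorithm has an instance with $\mathrm{Reg}_K+M_K\ge K^\theta$.
- **I2.** For every $B\ge1$ there are a horizon $K$ and a distribution on instances under which every randomized algorithm has $\mathrm{Reg}_K+M_K>B$ with probability at least $1-1/B$.

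**Remark 1.** An algorithm that puts an agent in every $\mathcal C_k$ has zero regret. Thus I2 implies that $n$ online servers cannot chase convex bodies with any finite competitive ratio against $m$ offline servers, even with randomization and an additive constant.

## III. Proposed Construction

The coordinates are divided into blocks, each used at a much smaller scale than the one before. The targets can rearrange a later block almost for free. The agents cannot afford to answer each rearrangement by moving in an earlier block. In effect they must fix their coordinates in order, as in the following game between a builder and an opponent.

**The commitment game.** The builder fixes widths $e_1,\dots,e_T$ and a constant $\Gamma\ge2$. Let $\delta_0=1$, and let $\Omega_0$ be a singleton. Stage $t=1,\dots,T$ has three steps.

1. The builder announces a *feature* $\varphi_t:\Omega_{t-1}\times[-1,1]\times[m]\to\mathbb R^{e_t}$. It has norm at most $\Gamma$ and is affine in its middle argument $\xi$. The builder also announces between $1$ and $\Gamma$ *probes* $g:\mathbb R^{e_t}\to\mathbb R$. Each is $\Lambda_t$-Lipschitz, where $\Lambda_t=\Gamma/\delta_{t-1}^2$.
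2. The opponent chooses a tolerance $0<\delta_t\le\delta_{t-1}/\Gamma$, vectors $v_t^1,\dots,v_t^n\in\mathbb R^{e_t}$, and a finite nonempty set $S_t\subset[-1,1]$, subject to
$$
\operatorname{dist}(g(v_t^i),S_t)\ge\Lambda_t\delta_t\quad\text{for every probe }g\text{ and every }i. \tag{2}
$$
3. The set of *histories* becomes $\Omega_t=\Omega_{t-1}\times S_t$.

Functions and subsets of earlier histories extend to later ones by taking prefixes. After stage $t$, a probability distribution $P$ on $\Omega_t\times[m]$ *fits agent $i$* if

$$
\|\mathbb E_P\varphi_s-v_s^i\|\le2\delta_s\quad\text{for all }s\le t.
$$

After stage $T$ the builder chooses a map $\chi:\Omega_T\to[m]$. The builder *wins* if no distribution supported on the graph of $\chi$ fits any agent.

A history represents a possible placement of the targets. The map $\chi$ says which target will lie in the request. The following lemma is proved in Appendix B.

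**Lemma 1.** If the builder has a winning strategy with $e_1+\dots+e_T\le d$, then $n$ agents are insufficient for $m$ or more targets in $\mathbb R^d$.

We use these conventions when describing strategies.

- A distribution is *fitting* if it fits some agent.
- After stage $t$, a set is *heavy* for $P$ if its mass is at least $\delta_t$. A heavy set remains heavy at later stages.
- When no probe is specified, the builder uses $g\equiv2$.
- The letter $C$ denotes constants that depend only on $m$, $n$, and the integer parameters of the strategy. They do not depend on $\Gamma$ or on the opponent's moves.

The constant $\Gamma$ is chosen last. We may therefore assume $C<\Gamma$, and hence $C\delta_t<\delta_{t-1}$, for each of the finitely many constants that occur.

The next lemma forces every agent to be an average of many different kinds of histories. It and Lemma 3 are proved in Appendix C.

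**Lemma 2.** Let $r$ be a power of two. Suppose a set $A$ of histories is heavy for every fitting distribution. Using stages of total width at most $16r$, the builder can partition $A$ into at most $4nr$ parts so that every fitting distribution has at least $2r$ heavy parts.

**Lemma 3.** Let $\kappa\ge2$ be an integer, $n<\kappa^r$, and $D=11r$. There is a list of $4nr$ vectors in $[\kappa]^D$, any $2r$ of which span a space of dimension at least $r$.

## IV. Lower Bound for Many Targets

The builder finishes by choosing $\chi$ to be a linear function with integer coefficients. An agent spread over many parts is compatible with very few such functions.

**Lemma 4.** Suppose the histories are partitioned into parts, and part $p$ carries a vector $z_p\in[\kappa]^D$. Suppose that, for every fitting distribution, the vectors of its heavy parts span a space of dimension at least $r$. If $\lambda$ is an integer with $n<\lambda^r$ and $m\ge\kappa\lambda D$, the builder wins with one more stage of width $D(D+3)/2$.

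*Proof.* Call this stage $T$, and write $z$ for the vector of the part containing a history. The feature for target $j$ consists of $jz$ and the upper triangle of $zz^\top$.

For $a\in[\lambda]^D$, let $\chi_a=\langle a,z\rangle$, which takes values in $[m]$. Call $a$ *bad for $i$* if some distribution on the graph of $\chi_a$ fits agent $i$.

Fix $a$ that is bad for $i$, with witness $P$. Let $a'$ also be bad for $i$, with witness $P'$. Put $G=\mathbb E_Pzz^\top$ and $G'=\mathbb E_{P'}zz^\top$. Then $Ga=\mathbb E_P[jz]$ and $G'a'=\mathbb E_{P'}[jz]$, so

$$
G(a-a')=\big(\mathbb E_P[jz]-\mathbb E_{P'}[jz]\big)+(G'-G)a'.
$$

The feature means of $P$ and $P'$ differ by at most $4\delta_T$. Therefore

$$
\mathbb E_P\langle a-a',z\rangle^2\le C\delta_T<\delta_{T-1}.
$$

The inner product is an integer, so it vanishes on every part of $P$-mass at least $\delta_{T-1}$. Hence all vectors bad for $i$ lie in an affine subspace of dimension at most $D-r$.

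At most $n\lambda^{D-r}<\lambda^D$ vectors are bad for some agent. Any other vector wins. ∎

**Theorem 1.** Let $r$ be a power of two and $\kappa\ge2$ an integer. If $d\ge100r^2$ and $m\ge11r\kappa^2$, then every team of $n<\kappa^r$ agents is insufficient. In particular, for $m\ge d\ge100$ this holds whenever

$$
n<m^{\sqrt d/160}.
$$

*Proof.* Apply Lemma 2 to $A=\Omega_0$. Give the parts the vectors of Lemma 3, and apply Lemma 4 with $\lambda=\kappa$. The total width is at most

$$
16r+\tfrac12\,11r(11r+3)\le100r^2.
$$

Lemma 1 gives the first statement.

For the second, let $r$ be the largest power of two not exceeding $\sqrt d/10$, and let $\kappa=\lfloor\sqrt{m/(11r)}\rfloor$. Then $r>\sqrt d/20$ and $\kappa\ge\lfloor0.95\,m^{1/4}\rfloor\ge m^{1/8}$. ∎

A constant number of agents per target already fails in ten dimensions.

**Corollary 1.** There is an absolute constant $c>0$ such that $n\le c\,m^{6/5}$ agents are insufficient for $m$ targets in every dimension $d\ge10$.

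*Proof.* In stage 1 use the feature $\xi$ and the probe $g(v)=v$. Cut $S_1$ at the points $v_1^i$, obtaining at most $n+1$ parts.

Suppose a distribution fitting agent $i$ has at most one heavy part. That part has mass at least $1-C\delta_1$, so the conditional mean of $\xi$ on it is within $C\delta_1$ of $v_1^i$. But the part lies on one side of $v_1^i$, at distance at least $\Gamma\delta_1$ by (2). This contradiction shows that there are two heavy parts.

Primitive vectors have positive density in $[\kappa]^3$. The parts can therefore receive pairwise nonparallel vectors with $\kappa=O(n^{1/3})$. Apply Lemma 4 with $D=3$, $r=2$, and $\lambda=\lfloor\sqrt n\rfloor+1$. This uses $O(n^{5/6})$ targets and total width $1+9$. ∎

## V. Lower Bound for Two Targets

With two targets, $\chi$ takes only two values, so Lemma 4 does not apply. The builder instead sets aside level sets of linear functions, one at a time. No removal takes all of an agent's remaining mass, and eventually every agent depends on many of the removed sets.

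**Theorem 2.** Let $r$ be a power of two and $d\ge25000r^4$. Every team of $n<2^{r-1}$ agents is insufficient for two or more targets in $\mathbb R^d$. In particular, this holds whenever

$$
n<2^{\,d^{1/4}/26-1}.
$$

*Proof.* Let $m=2$, $D=11r$, and $J=16Dr$. The builder plays $J$ phases. It maintains an *active* set $A$ of histories and a list of *retired* sets, all disjoint. Some retired sets are *marked* for agent $i$. The invariant is:

> For every distribution fitting agent $i$, the active set and all retired sets marked for $i$ are heavy.

Initially $A=\Omega_0$. Each phase has three steps.

*Step 1.* Partition $A$ by Lemma 2. Give the parts vectors $z_p\in[2]^D$ from Lemma 3.

*Step 2.* In the next stage $t$, use the upper triangle of $\mathbf 1_A\,(z,1)(z,1)^\top$ as the feature. For $a\in[2]^D$ and $c\in[4D]$, put

$$
A_{a,c}=\{\omega\in A:\langle a,z\rangle=c\}.
$$

For fixed $a$, these sets partition $A$. Call $a$ bad for $i$ if $P(A\setminus A_{a,c})<\delta_t$ for some $c$ and some $P$ fitting $i$. In that case

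$$
\mathbb E_P\big[\mathbf 1_A(\langle a,z\rangle-c)^2\big]\le C\delta_t. \tag{3}
$$

Fix one distribution $P^i$ fitting $i$, independently of $a$. If there is none, no vector is bad for $i$. The integrand in (3) is linear in the feature, so (3) also holds for $P^i$, with a larger $C$.

By integrality, $\langle a,z_p\rangle=c$ on every part of $P^i$-mass at least $\delta_{t-1}$. These parts include $r$ with independent vectors. Taking differences gives $r-1$ independent linear equations for $a$ that do not involve $c$. Thus at most a fraction $2^{1-r}$ of the vectors are bad for $i$.

Choose $a$ that is bad for no agent. Then $A\setminus A_{a,c}$ is heavy for every $c$ and every fitting distribution.

*Step 3.* In stage $t+1$, use the $4D$ indicators of the sets $A_{a,c}$ as the feature. Let $c(i)$ index a largest coordinate of $v_{t+1}^i$. Every $P$ fitting $i$ has $P(A)\ge\delta_t$, and so

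$$
P(A_{a,c(i)})\ge\frac{\delta_t}{4D}-4\delta_{t+1}\ge\delta_{t+1}.
$$

Let $u_i$ be the number of sets marked for $i$ so far. Choose $c$ to maximize $\sum_{i:c(i)=c}2^{-u_i}$. Retire $A_{a,c}$, mark it for the agents with $c(i)=c$, and remove it from $A$. The invariant is preserved.

Each phase multiplies $\sum_i2^{-u_i}$ by at most $1-1/(8D)$. After $J$ phases the sum is at most $ne^{-2r}<2^{-r}$. Every agent therefore has at least $r$ marked sets.

*Final stage.* Let $R_1,\dots,R_J$ be the retired sets. In stage $T$, use the $2J$ indicators of $R_b\times\{j\}$, for $b\in[J]$ and $j\in[2]$. For $\sigma\in[2]^J$, let $\chi_\sigma$ equal $\sigma_b$ on $R_b$ and $1$ on the active set.

Suppose $P$ and $P'$ both fit agent $i$ and lie on the graphs of $\chi_\sigma$ and $\chi_{\sigma'}$. For each $R_b$ marked for $i$,

$$
P'(R_b\times\{\sigma_b\})\ge P(R_b\times\{\sigma_b\})-4\delta_T\ge\delta_{T-1}-4\delta_T>0.
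$$

Hence $\sigma_b'=\sigma_b$. Each agent thus excludes at most a fraction $2^{-r}$ of the choices of $\sigma$, and some choice wins.

The total width is at most

$$
J\Big(16r+\tfrac12(D+1)(D+2)+4D+2\Big)\le176r^2\cdot140r^2\le25000r^4.
$$

Lemma 1 gives the first statement. The second follows by taking the largest admissible $r$; it is vacuous when $d<25000$. ∎

## VI. Tracking Performance When Travel Is Free

This section shows that travel is responsible for Theorem 2. Here the costs are convex and $G$-Lipschitz on $\mathcal X$, and $f_k$ is revealed after the agents have moved.

We use two facts about a finitely supported probability measure on $\mathbb R^d$.

- *Centerpoint theorem.* There is a point such that every closed half-space containing it has mass at least $1/(d+1)$.
- *Pach's selection theorem* [13]. There are a point $z$ and subsets $A_0,\dots,A_d$ of the support, each of mass at least $\gamma_d>0$, such that $z\in\operatorname{conv}\{a_0,\dots,a_d\}$ whenever $a_i\in A_i$ for all $i$. The constant depends only on $d$. This weighted form follows by replacing atoms with small clusters in general position and passing to a limit.

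**Lemma 5.** For every finitely supported distribution of pairs $(y^1,y^2)\in\mathcal X^2$, there are $d+2$ points $x^i\in\mathcal X$ such that every convex $f$ satisfies

$$
\Pr\Big[\min_jf(y^j)\ge\min_if(x^i)\Big]\ge\gamma:=\frac{\gamma_d}{d+1}.
$$

*Proof.* Apply Pach's theorem to the law of $y^1$. Take $z$ and, for each $i$, a centerpoint $z_i$ of the law of $y^2$ given $y^1\in A_i$.

The convex set $\{f<\min_if(x^i)\}$ misses $z$, so it misses some $A_i$ entirely. It also misses $z_i$. By separation, it misses $y^2$ with conditional probability at least $1/(d+1)$. ∎

**Theorem 3.** Let $m=2$ and $K\ge2$.

(a) A deterministic algorithm with $d+2$ agents, given $K$ and $G$, achieves $\mathrm{Reg}_K\le C_d\,G(1+W_K)\log^3K$, where $C_d$ depends only on $d$.

(b) Every deterministic algorithm with at most $d$ agents has an instance with $G=1$, $W_K\le1$, and $\mathrm{Reg}_K\ge\sqrt K/(4d^{1/4})$.

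*Proof.* (a) Give $\mathcal X^2$ the sum of the two Euclidean distances. The function

$$
F_k(y^1,y^2)=\frac{\min_jf_k(y^j)-f_k^\star}{G}
$$

is $1$-Lipschitz, takes values in $[0,2]$, and vanishes at the true pair.

Let $L=\lceil\log_2K\rceil$. For $0\le l\le L$, put $\rho_l=2^{-l}$ and fix a $\rho_l$-net $\mathcal N_l$ of $\mathcal X^2$ with $\log|\mathcal N_l|=O(dL)$. A *chain* is a tuple $(c_0,\dots,c_L)$ in which $c_l\in\mathcal N_l$ is within $4\rho_l$ of $c_L$. For distributions $p,q$ on chains, with marginals $p_l,q_l$, define

$$
\mathcal D(p,q)=\sum_l\rho_l\,\mathrm{KL}(p_l\|q_l).
$$

Let $q^1$ be uniform. In round $k$ the algorithm does the following.

1. Place the agents by Lemma 5, applied to the marginal $q^k_L$.
2. Let $p^k$ minimize $\mathcal D(\cdot,q^k)$ over distributions on chains that satisfy $F_k(c_l)\le2\rho_l$ for every $l$.
3. Set $q^{k+1}=(1-1/K)p^k+q^1/K$.

Define a comparison chain by keeping $c_l$ until it is more than $2\rho_l$ from the true pair, and then resetting it to a nearest net point. This chain is always feasible in step 2. Its level $l$ changes at most $W_K/\rho_l$ times. If $\pi^k$ is the point mass on it, first-order optimality of $p^k$ gives

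$$
\mathcal D(p^k,q^k)\le\mathcal D(\pi^k,q^k)-\mathcal D(\pi^k,p^k).
$$

Step 3 gives $\mathcal D(\pi^k,q^{k+1})\le\mathcal D(\pi^k,p^k)+4/K$. Every chain has $q^k$-mass at least $e^{-O(dL^2)}$, so a reset at level $l$ adds $O(\rho_ldL^2)$ to the divergence. Summing over $k$ yields

$$
\sum_k\mathcal D(p^k,q^k)=O\big(dL^3(1+W_K)\big). \tag{4}
$$

Let $G\ell_k$ be the regret in round $k$. If $\ell_k>6\rho_l$, Lemma 5 shows that $F_k(c_l)>2\rho_l$ with $q^k$-probability at least $\gamma$. This event has $p^k$-probability zero, so $\mathrm{KL}(p^k_l\|q^k_l)\ge\gamma$. Taking the largest such $\rho_l$, if there is one, gives

$$
\ell_k\le\frac{12}{\gamma}\mathcal D(p^k,q^k)+\frac6K.
$$

Together with (4), this proves (a).

(b) Let $\eta=1/(4K^{1/2}d^{1/4})$. In each round there is a unit vector $v_k$ with $\langle v_k,x_k^i\rangle\le0$ for all $i$. Indeed, take it orthogonal to all but one agent and choose its sign. The cost $f_k(x)=\max\{0,\eta-\langle v_k,x\rangle\}$ then gives regret at least $\eta$.

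Put the targets at $\pm y$, where $y$ is uniform on the sphere of radius $1/4$. When $|\langle v_k,y\rangle|<\eta$, one target reaches a minimizer and returns using length at most $2\eta$. This happens with probability at most $4\eta\sqrt d$. Hence $\mathbb EW_K\le\frac12+8K\eta^2\sqrt d=1$, and some $y$ gives the required instance. ∎

## VII. Conclusion and Future Work

The path-length guarantee for one target does not extend to several unlabeled targets with a team of size polynomial in $m$ and $d$, once travel is charged. For two targets the difference is stark. The smallest deterministic team with regret $(1+W_K)K^{o(1)}$ has $d+1$ or $d+2$ agents. The same bound on regret plus travel requires $2^{\Omega(d^{1/4})}$ agents.

The exponents $\sqrt d$ and $d^{1/4}$ are not claimed to be optimal, and the constants and the exponent $\theta$ have not been optimized. The construction uses solution sets that change shape, so it does not cover the costs $g_k(Ex)$ of [1] with a fixed matrix $E$. It would be useful to know whether a constant number of agents per target suffices in the plane or in three dimensions.

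## Appendix A. Preliminaries

A *request* is a nonempty closed set. A *team* is a deterministic rule that chooses its positions after seeing each request. Its *cost* is its travel after the first round, plus the sum over rounds of the distance from the request to the nearest member.

A *request process* has one of two types. An *oblivious* process is a finitely supported distribution on request sequences. An *adaptive* process chooses each request deterministically from the team's earlier positions. For an adaptive process, an event of probability less than one never occurs.

**Lemma 6.** Let $q\ge1$ and $0<\varepsilon<1$. There is a process of each type, consisting of a fixed number $H$ of finite subsets of $[-\varepsilon,\varepsilon]$, with these properties.

(i) For every outcome, some path from $0$ to $0$ of length at most $\varepsilon$ visits the sets in order.

(ii) Every team of $q$ points has cost at most $1/\varepsilon$ with probability at most $\varepsilon$.

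In the adaptive case $H$ is polynomial in $q/\varepsilon$.

*Proof. Adaptive case.* Take a grid of $N=\lceil16q^2/\varepsilon^2\rceil$ points, starting at $0$, with spacing $\eta=\varepsilon/(4N)$. Let $H=\lfloor4/(\varepsilon\eta)\rfloor$. The first request is the grid. Each later request is the grid without a nearest grid point to each member's previous position.

Every round after the first costs at least $\eta/2$, so the total exceeds $1/\varepsilon$. Some grid point is omitted at most $qH/N$ times. Going there and back costs at most $\varepsilon/2$. Each omission requires an excursion of length at most $2q\eta$, and these total at most $\varepsilon/2$.

*Oblivious case, $q=1$.* Call $\rho\ge1$ *attainable* if there is a finitely supported random sequence of fixed length, consisting of finite subsets of $[-1,1]$ and starting and ending with $\{0\}$, such that:

- the shortest visiting path has expected length at most $1$;
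- an online point that must lie in each set, but may quit at any time for a fee of $2\rho$, pays at least $\rho$ in expectation.

The sequence $\{0\},\{1/2\},\{0\}$ attains $\rho=1$.

Suppose $\rho$ is attainable, and let $N=\lceil32\rho\rceil^2$. Request $\{0\}$, then $\{-2\rho,2\rho\}$, then $N$ blocks, and finally $\{0\}$. In each block a fair coin selects one of the centers $\pm2\rho$. An independent copy of the given sequence is played around that center, with the other center added to every set.

With probability $1/2$ the online point starts a block at the selected center. Crossing to the other center costs at least $2\rho$ and can be treated as quitting that copy. Each block therefore costs at least $\rho/2$ in expectation. The total remains at least $N\rho/2$ if the point may quit the whole sequence for a fee of $N\rho$, since this fee covers $2\rho$ for the current block and $\rho/2$ for each later block.

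The offline path uses the center selected less often. A sum of $N$ random signs has expected absolute value at least $\sqrt N/2$. The path therefore has expected length at most

$$
4\rho+\frac N2-\frac{\sqrt N}4\le Z:=\frac N2-\frac{\sqrt N}8.
$$

After division by $Z$, all sets lie in $[-1,1]$. Thus $N\rho/(2Z)\ge\rho+1/132$ is attainable, and attainable values are unbounded.

Take an attainable $\rho\ge8/\varepsilon^2$ and concatenate $J$ independent copies. The cost of a copy is bounded. By Azuma's inequality, with probability tending to one as $J\to\infty$, the offline length is at most $2J$ and an online point lying in every set travels more than $J\rho/2$. The convergence is uniform over online rules.

Condition on the first event and multiply all sets by $\varepsilon/(2J)$. An arbitrary online point of cost $c$ gives one that lies in every set and travels at most $2c$, by taking nearest points. Both properties follow for large $J$.

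*Oblivious case, induction on $q$.* Take a one-point process $S_1,\dots,S_H$ with parameter $\varepsilon/4$. All its possible sets lie in a finite set $F$. Choose $\varepsilon'\le\varepsilon/(4H)$ so that distinct points of $F$ are at least $4\varepsilon'$ apart.

Replace $S_k$ by the block $S_k+S'_1,\ S_k+S'_2,\dots$, where $(S'_l)$ is an independent process for $q-1$ points with parameter $\varepsilon'$. The offline length is at most $\varepsilon/4+H\varepsilon'\le\varepsilon$.

There is a $1$-Lipschitz map $\psi:\mathbb R\to[-\varepsilon',\varepsilon']$ with $\psi(f+s)=s$ for $f\in F$ and $|s|\le\varepsilon'$. Suppose the first member never comes within $2\varepsilon'$ of the request during a block. Then the team's cost in that block is at least the cost, on $(S'_l)$, of the $\psi$-images of the other members.

Consequently, except with probability $H\varepsilon'\le\varepsilon/4$, a team of cost at most $1/\varepsilon$ brings its first member within $3\varepsilon'$ of $S_k$ in every block. Record its first such position in each block, or its last position if there is none. With the inner randomness fixed, this is an online point for $(S_k)$. On the event just described its cost is at most $1/\varepsilon+1\le4/\varepsilon$, which has probability at most $\varepsilon/4$. ∎

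## Appendix B. Proof of Lemma 1

We may assume $d=\sum_te_t$. Extra coordinates can be projected away, and extra targets can remain at the origin. Write $x[t]$ for block $t$ of a vector $x$.

Fix a legal play through stage $t$ in which the builder follows its winning strategy. A team is *anchored* if $\|x^i[s]-v_s^i\|\le\delta_s$ for all $i$, all $s\le t$, and all rounds. For $\omega\in\Omega_t$, put

$$
y^j(\omega)=\big(\varphi_1(\omega,j),\dots,\varphi_t(\omega,j),0,\dots,0\big).
$$

**Claim.** For every such play and every $0<\varepsilon<1$, there is a process of each type, with convex requests, satisfying:

(a) For every outcome and every $\omega\in\Omega_t$, the targets can start and finish at $y^j(\omega)$, meet every request, and travel at most $\varepsilon$ in total.

(b) Every team is anchored and has cost at most $1/\varepsilon$ with probability at most $\varepsilon$.

The adaptive process has at most $(2/(\varepsilon\delta_t))^{b_t}$ rounds, where $b_t$ depends only on the strategy and on $t$.

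*Proof.* We use backward induction on $t$.

For $t=T$, take the request

$$
\mathcal C=\operatorname{conv}\{y^{\chi(\omega)}(\omega):\omega\in\Omega_T\}.
$$

The targets need not move. A point of $\mathcal C$ within $\delta_T$ of an anchored agent would give a fitting distribution on the graph of $\chi$. There is none, so it suffices to repeat $\mathcal C$ for $\lceil1/(\varepsilon\delta_T)\rceil$ rounds.

Now assume the claim for $t$, and fix a play through stage $t-1$. This fixes $\varphi_t$ and the probes.

*Parameters.* Set

$$
\tau=\frac{\varepsilon}{4m\Gamma},\qquad Z=\frac1{\tau\varepsilon},\qquad
\varepsilon_1=\min\Big\{\tau,\ \frac1{\Gamma\Lambda_tZ+1}\Big\}.
$$

Take the process $S^1,\dots,S^H$ of Lemma 6 with parameter $\varepsilon_1$, for a team with one point for each pair of an agent and a probe. Set $\delta_t=1/(2\Lambda_tH)$, which is at most $\delta_{t-1}/\Gamma$.

Let $\mathcal B$ be the ball of radius $\Gamma+1$ in $\mathbb R^{e_t}$. Let $V$ be a smallest set that approximates every element of $\mathcal B^n$ within $\delta_t/2$ in each component. Put

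$$
Q=\lceil2Z/\delta_t\rceil,\qquad\varepsilon_2=\min\Big\{\frac1Z,\ \frac{\varepsilon}{4HQ|V|}\Big\}.
$$

*Requests.* There are $H$ epochs, each consisting of $Q$ passes. A pass in epoch $h$ begins with the request $\mathbb R^d$. It then runs through all $v\in V$ for which $(\delta_t,v,S^h)$ satisfies (2). For each, it plays an independent copy of the inductive process for that continuation, with parameter $\varepsilon_2$.

Intersect every request with $\{x:x[t]\in\mathcal B\}$. Finally, compress every request by multiplying block $t$ by $\tau$.

*Proof of (a).* Before compression, the targets let $\xi$ follow the path of Lemma 6. The feature is $\Gamma$-Lipschitz in $\xi$, so this costs at most $m\Gamma\varepsilon_1\le\varepsilon/4$. During epoch $h$ we have $\xi\in S^h$, and the targets follow the inductive round trips. These cost at most $HQ|V|\varepsilon_2\le\varepsilon/4$ and keep block $t$ inside $\mathcal B$.

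Compression does not increase these lengths. Moving block $t$ from zero to its compressed starting value and back costs at most $2m\tau\Gamma=\varepsilon/2$.

*Proof of (b).* Given a team, undo the compression and project block $t$ of each agent onto $\mathcal B$. A cost of at most $1/\varepsilon$ becomes at most $Z$, and the earlier blocks are unchanged. We work with this transformed team, which is also the team observed by the adaptive subprocesses.

Define a team on the line as follows. Its positions for $S^h$ are the numbers $g(x^i[t])$ at the first round of epoch $h$ in which one of them is within $1/H$ of $S^h$. If there is no such round, use the last round of the epoch. With the randomness of the inductive processes fixed, this rule is online. In the adaptive case it supplies the positions from which $S^{h+1}$ is chosen.

Suppose the transformed team is anchored through stage $t-1$ and has cost at most $Z$. Each epoch then has a pass in which it travels at most $\delta_t/2$. Throughout that pass, its block $t$ stays within $\delta_t$ of one $v\in V$, in each component.

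If this $v$ satisfies (2), the team is anchored through stage $t$ during the process for $v$, at cost at most $Z\le1/\varepsilon_2$. Apply the induction hypothesis conditionally on the past. By a union bound, this happens anywhere with probability at most $HQ|V|\varepsilon_2\le\varepsilon/4$.

Otherwise, in every epoch the corresponding $v$ violates (2). Some $g(x^i[t])$ then comes within $2\Lambda_t\delta_t=1/H$ of $S^h$. The team on the line has cost at most

$$
\Gamma\Lambda_tZ+1\le1/\varepsilon_1,
$$

which has probability at most $\varepsilon_1$. Since $\varepsilon/4+\varepsilon_1\le\varepsilon$, this proves (b).

In the adaptive case, each of $H$, $1/\delta_t$, $|V|$, $Q$, and $1/\varepsilon_2$ is bounded by a fixed power of $2/(\varepsilon\delta_{t-1})$. The bound on the number of rounds follows, and the claim is proved. ∎

To finish, let $B\ge1$ and apply the claim with $t=0$ and $\varepsilon=1/(3B)$. Anchoring is vacuous, and the targets start at the origin. Intersect the requests with $\frac12\mathcal X$, which preserves (a) and (b). Pad the process to a fixed length $H$ by repeating its last request. Present each request $H$ times as a cost of the form (1).

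Fix the random bits of a tracking algorithm. From each group of $H$ rounds, select the positions with the least regret. This defines a team for the request process. If $\mathrm{Reg}_K+M_K\le B$, its squared distances to the requests sum to at most $2B/H$. By Cauchy–Schwarz, its cost is at most

$$
B+\sqrt{2B}\le3B=1/\varepsilon.
$$

For the oblivious process this has probability at most $\varepsilon\le1/B$, which proves I2.

For the adaptive process it is impossible, and the horizon is $H^2\le(6B)^{2b_0}$. Given a large $K$, take $B=K^{1/(2b_0)}/6$ and repeat the last cost up to time $K$. This proves I1 for any $\theta<1/(2b_0)$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Suppose that after stage $t-1$, the set $A$ has parts numbered $1,\dots,N$ with $N\le4nr$, and every fitting distribution has at least $s$ heavy parts. We show that one stage of width $8s$ doubles $s$ and adds at most $2sn$ parts.

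Use the feature $(p^l,\xi p^l)_{0\le l<4s}$ on part $p$, and zero outside $A$. Let $\Sigma$ be the set of vectors

$$
w=\sum_{p=1}^N(\alpha_pp^l,\ \beta_pp^l)_{0\le l<4s},\qquad\alpha_p,\beta_p\in[-1,1],
$$

in which fewer than $2s$ pairs $(\alpha_p,\beta_p)$ are nonzero.

Two such coefficient lists differ at fewer than $4s$ indices, and the corresponding Vandermonde columns are independent. Hence the coefficients are well-defined $C$-Lipschitz functions of $w\in\Sigma$. Extend them to $C$-Lipschitz functions $\alpha_p,\beta_p:\mathbb R^{8s}\to[-1,1]$. The probes are

$$
g_p=\frac{\beta_p}{\max\{\alpha_p,\delta_{t-1}/2\}},\qquad p\in[N].
$$

They are $C/\delta_{t-1}^2$-Lipschitz.

After the opponent moves, select for each agent $i$ the $2s$ indices with the largest values of $\alpha_p(v_t^i)$, or all indices if $N<2s$. Cut each selected part at $\xi=g_p(v_t^i)$. The intervals between the cuts define the new parts, of which there are at most $N+2sn$.

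Suppose $P$ fits $i$ and has fewer than $2s$ heavy new parts. Let $P'$ be its unnormalized restriction to those parts, and put $w=\int\varphi_t\,dP'$. The mass removed from $A$ is at most $C\delta_t$. Therefore

$$
w\in\Sigma,\qquad\|w-v_t^i\|\le C\delta_t,
$$

and $\alpha_p(w)$ is the $P'$-mass of old part $p$.

At least $s$ old parts have $\alpha_p(w)\ge\delta_{t-1}/2$. Each of them was selected for $i$. Indeed, it has $\alpha_p(v_t^i)\ge\delta_{t-1}/2-C\delta_t$, while all but fewer than $2s$ indices have $\alpha_p(v_t^i)\le C\delta_t$.

For such a part, $g_p(w)$ is the conditional mean of $\xi$ under $P'$, and

$$
|g_p(w)-g_p(v_t^i)|\le C\delta_t/\delta_{t-1}^2<\Lambda_t\delta_t.
$$

By (2), every value of $\xi$ is at least $\Lambda_t\delta_t$ from the cut $g_p(v_t^i)$. Thus $P'$ has mass on both sides of that cut. It follows that $P'$ has mass on at least $2s$ new parts, contradicting its definition.

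Start with the single part $A$, and apply this step for $s=1,2,4,\dots,r$. The total width is $8(2r-1)$. The number of parts is at most $1+2n(2r-1)\le4nr$. ∎

*Proof of Lemma 3.* Choose the vectors independently and uniformly. If $2r$ given vectors span a space of dimension less than $r$, then at least $r$ of them lie in the span of their predecessors, with that span of dimension less than $r$. Each such event has conditional probability at most $\kappa^{r-D}=\kappa^{-10r}$. A union bound over the vectors and the positions of these events bounds the failure probability by

$$
(4nr)^{2r}\,2^{2r}\,\kappa^{-10r^2}\le(8r\kappa^{-4r})^{2r}<1.\qquad∎
$$
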